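\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Acc}{\mathrm{Acc}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}

\title{Unambiguous Context-Free Languages Accepted with One Hyperbolic Contractive Analog Neuron Are Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 1ANN is a binary-state recurrent neural network with one extra saturated-linear unit. \v{S}\'{\i}ma stated that online 1ANNs accept no non-regular deterministic context-free language, and conjectured the same for all context-free languages. We prove such a lower bound for all \emph{unambiguous} context-free languages and their complements, provided that the self-loop weight $w$ of the analog unit is contractive ($|w|<1$) and hyperbolic (it has no algebraic conjugate of modulus~1). Every rational or transcendental $w$ with $|w|<1$ qualifies. The other weights may be arbitrary reals, and the network may work offline. The proof combines a local-to-global theorem for generating functions of unambiguous languages with an analysis of the discontinuities of the network. For real weights, the bound extends neither to all context-free languages nor to $|w|=1$. For every $0<|w|<1$, some online 1ANN accepts a non-regular context-free language. For $|w|=1$, some online 1ANN accepts $\{0^n1^n\mid n\geq 1\}$, so the published deterministic bound also needs a restriction on the weights.
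\end{abstract}

\end{frontmatter}

\section{Analog Neurons and Context-Free Languages}

One way to find the limits of recurrent neural networks is to treat them as language acceptors and compare them with grammars and automata. For the saturated-linear activation function, the two ends of this comparison are classical. Networks with binary states are finite automata and accept the regular languages (REG)~\cite{Minsky}. Networks with analog states and rational weights simulate Turing machines~\cite{SS}.

The models in between were organized by \v{S}\'{\i}ma~\cite{Sima19,Sima20} into the analog neuron hierarchy. Its level $\alpha$ANN consists of binary-state networks with $\alpha$ additional analog units, and 3ANNs are already Turing-complete. The first level cuts across the Chomsky hierarchy. If the analog unit of a 1ANN has a self-loop weight $w$ with $0<|w|<1$, then it can compare a number written in base $1/w$ with a threshold. The resulting cut languages are either regular or not context-free~\cite{SS18}.

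This suggests that one analog unit might add no context-free language at all. According to~\cite[Theorem~1]{Sima20}, no 1ANN with real weights accepts $L_\#=\{0^n1^n\mid n\geq 1\}$. Jan\v{c}ar and \v{S}\'{\i}ma~\cite{JS} reduced $L_\#$ to every non-regular deterministic context-free language (DCFL). \v{S}\'{\i}ma~\cite{Sima21} implemented this reduction in online 1ANNs, concluded that they accept no non-regular DCFL, and conjectured the same for nondeterministic context-free languages (CFLs). The reduction depends on determinism, and its extension is left open in~\cite{JS}.

In this paper, we pass from determinism to unambiguity. Recall that the unambiguous context-free languages (UCFLs) satisfy DCFLs $\subsetneqq$ UCFLs $\subsetneqq$ CFLs. Call a real number \emph{hyperbolic} if it is transcendental or its minimal polynomial over $\mathbb{Q}$ has no root of modulus~1. Let 1ANNs$[w]$ be the class of languages accepted, online or offline, by 1ANNs with real weights and self-loop weight~$w$. Our main result (Theorem~\ref{main}) is
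\[
\mbox{1ANNs}[w]\cap\mbox{UCFLs}=\mbox{REG}\qquad\mbox{for every hyperbolic $w$ with }|w|<1.
\]
For rational weights, which define the hierarchy, the same conclusion follows whenever $|w|\leq 1$.

Example~\ref{ex} shows two limits of this result for real weights. First, UCFLs cannot be replaced by CFLs for any $w$ with $0<|w|<1$. Second, for $|w|=1$ an irrational rotation serves as a counter and recognizes $L_\#$. The latter contradicts \cite[Theorem~1]{Sima20} and \cite[Theorem~3]{Sima21} as they are stated for real weights. We therefore use neither of them, and our proof covers the deterministic case afresh for the weights in question.

The proof does not reduce $L_\#$ to the given language $L$. We first show that a context-free $L$ accepted by one of our networks is regular on every set $u_1^*\cdots u_k^*$. This is not enough, since the non-regular CFL of Example~\ref{ex}(b) has the same property. For an unambiguous $L$, however, we prove that this property leaves only finitely many generating functions for the two-sided quotients of $L$, under any fixed weighting of letters by matrices. In contrast, if $L$ is not regular, then the discontinuities of the network yield a weighting under which there are infinitely many. The closest earlier argument that we know is due to Autebert, Flajolet, and Gabarr\'o~\cite{AFG}. They used generating functions to show that the language of non-prefixes of one infinite word is regular whenever it is a UCFL.

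Section~\ref{model} defines the model and presents the two limiting examples. Section~\ref{net} contains the lemmas on networks, and Section~\ref{gram} those on unambiguous languages. They are combined in Section~\ref{sep}. Section~\ref{concl} lists the cases that are not covered.

\section{Language Acceptors with One Analog Unit}
\label{model}

We use the model of~\cite{Sima21}. A 1ANN $\cN$ has binary units $1,\ldots,s-1$, an analog unit $s$, real weights $w_{ji}$, and an initial state in $\{0,1\}^{s-1}\times[0,1]$. With $y_0\equiv 1$, its states are updated in parallel by
\[
y_j^{(t+1)}=\sigma_j\Bigl(\sum_{i=0}^s w_{ji}y_i^{(t)}\Bigr).
\]
For $j<s$, we have $\sigma_j(\xi)=1$ if $\xi\geq 0$ and $\sigma_j(\xi)=0$ otherwise, while $\sigma_s(\xi)=\min(1,\max(0,\xi))$. The \emph{self-loop weight} is $w=w_{ss}$.

The binary units include one input unit for each letter of an alphabet $\Sigma$, and two further units nxt and out. Let nxt fire exactly at the times $\tau_1-1<\tau_2-1<\cdots$. At time $\tau_k$, the input unit of the $k$th input letter is set to~1. In all other cases, input units are set to~0. The unit out is active at time $\tau_{k+1}$ iff the first $k$ letters form a word of the accepted language $\mathcal{L}(\cN)$. An \emph{offline} acceptor is only required to have all $\tau_k$ finite on all inputs. It is \emph{online} if the differences $\tau_{k+1}-\tau_k$ are bounded by a constant.

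\begin{example}
\label{ex}
Let $0<|w|\leq 1$ and $\lambda=w^4$. Give the analog unit the bias $(1-w)/2$ and write $y_s=(1+\zeta)/2$. A step without other input to this unit replaces $\zeta\in[-1,1]$ by $w\zeta$.

The binary units implement a finite control in rounds of four steps, starting at times $T=1,5,9,\ldots$ At time $T$, one unit representing the control state is active. At time $T+1$, binary units hold copies of the control state and the input, and the results of comparing $y_s^{(T)}$ with finitely many constants. At time $T+2$, exactly one AND gate fires, identifying the combination of these data. At time $T+3$, a copy of this gate fires, together with nxt if a letter is wanted. At time $T+4$, the copy sets the new control state and out, and adds a constant to the analog unit. Thus a round performs $\zeta\mapsto\lambda\zeta+d$, where the control chooses $d$ from a finite set. A unit active only at time~0 loads the initial values.

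(a) Let $|w|=1$, so $\lambda=1$, and let $\gamma=\sqrt2-1$. Start with $\zeta=0$. Add $\gamma$ modulo~1 on reading~0, and subtract $\gamma$ modulo~1 on reading~1. Each operation needs one comparison. After each letter, spend one more round testing whether $\zeta=0$. Since $\gamma$ is irrational, the test succeeds iff equally many zeros and ones have been read. The control also checks that the input lies in $0^+1^+$. This network accepts $L_\#$ online.

(b) Let $0<|w|<1$ and $\gamma=(3-\sqrt5)/2$. The letters $a_n=\lfloor(n+1)\gamma\rfloor-\lfloor n\gamma\rfloor$, $n\geq 1$, form the Fibonacci word, the aperiodic fixed point of the morphism $0\mapsto01$, $1\mapsto0$. We generate it by a contracted rotation, a well-known device (see~\cite{LN,Pires}). The function
\[
\psi(\theta)=(1-\lambda)\sum_{k\geq1}\lambda^{k-1}\bigl(\lfloor\theta-(k-1)\gamma\rfloor-\lfloor\theta-k\gamma\rfloor\bigr)
\]
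has period~1 and values in $[0,1]$. On $[0,1)$ it equals $-(1-\lambda)^2\sum_{k\geq1}\lambda^{k-1}\lfloor\theta-k\gamma\r\rfloor$, which is strictly decreasing because the multiples of $\gamma$ are dense modulo~1. Hence the numbers $\zeta_n=\psi(n\gamma)$ satisfy
\[
a_n=1\ \mbox{ iff }\ \zeta_n\leq\psi(1-\gamma),\qquad \zeta_{n+1}=\lambda\zeta_n+(1-\lambda)a_n.
\]
An online network can therefore compare its $n$th input letter with $a_n$ and accept from the first mismatch on. Its language consists of the non-prefixes of the Fibonacci word, so it is not regular. It is context-free by Berstel's theorem~\cite{Berstel} that the non-prefixes of an infinite word generated by iterating a morphism form a CFL.
\end{example}

We will identify a language with its characteristic series in the ring $\cR=\CC\langle\!\langle\Sigma\rangle\!\rangle$ of power series in noncommuting letters. The coefficient of a word $x$ in $f\in\cR$ is $f(x)$, and the \emph{quotient} $x^{-1}f$ is defined by $(x^{-1}f)(y)=f(xy)$. The \emph{order} of $f\neq0$ is the least length of a word with nonzero coefficient. The homogeneous part of that degree is the \emph{lowest form} of $f$.

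A language is \emph{bounded} if it is contained in $u_1^*\cdots u_k^*$ for some words $u_i$. Bounded languages include the finite ones and are closed under finite union, concatenation, and taking the set of all factors. We call $L$ \emph{locally regular} if $L\cap u_1^*\cdots u_k^*$ is regular for all $k$ and all words $u_1,\ldots,u_k$.

\section{Technical Properties of Contractive 1ANNs}
\label{net}

In this section, $w$ is hyperbolic and $0<|w|<1$. Lemmas~\ref{fin}--\ref{letter} replace a network by one piecewise affine map per letter. Lemma~\ref{loc} shows that its language is locally regular if it is context-free. Lemmas~\ref{sing} and~\ref{narrow} extract, from a non-regular language, homogeneous polynomials of large degree with few quotients.

For a finite set $D\subset\mathbb{R}$, let $D[w]$ be the set of finite sums $\sum_{i\geq0}d_iw^i$ with $d_i\in D\cup\{0\}$, and define $D[1/w]$ likewise. The first lemma uses an argument familiar from the theory of numeration systems (cf.~\cite{Frougny}). It is the only place where hyperbolicity enters.

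\begin{lemma}
\label{fin}
For every finite $D\subset\mathbb{R}$, the set $D[w]\cap D[1/w]$ is finite.
\end{lemma}

\begin{proof}
Choose a basis of the $\mathbb{Q}(w)$-vector space spanned by $D$ and consider each coordinate separately. After clearing denominators, we may thus assume $D\subset\mathbb{Z}[w]$.

If $w$ is transcendental, then the elements of $D[w]$ are integer polynomials in $w$ with bounded coefficients. Those that lie in $D[1/w]$ have bounded degree as well.

Let $w$ be algebraic. At each non-archimedean place of $\mathbb{Q}(w)$, one of $w$ and $1/w$ has absolute value at most~1. So every element of the intersection has absolute value at most that of some element of $D$. Hence the intersection lies in a fixed fractional ideal. In each complex embedding, one of $w$ and $1/w$ has modulus less than~1, so the intersection is bounded by a geometric series. A subset of a fractional ideal that is bounded in all complex embeddings is finite.
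\end{proof}

Let $\Omega=Q\times[0,1]$ with $Q$ finite. The \emph{value} of a point $(q,r)$ is $r$. An \emph{interval} of $\Omega$ is a set $\{q\}\times I$, where $I$ is an interval, possibly a single point. A map $F:\Omega\to\Omega$ is a \emph{$w$-map} if there is a finite set of \emph{critical points}, containing $Q\times\{0,1\}$, such that on each component of its complement, called a \emph{piece},
\[
F(q,r)=(q',\kappa r+d),\qquad \kappa\in\{0,w,w^2,\ldots\}.
\]
Here $q'$, $d$, and the \emph{slope} $\kappa$ depend on the piece. The $w$-maps are closed under composition and under definitions by cases over finite unions of intervals. Preimages of intervals are finite unions of intervals.

We will use the following observation about finitely many fixed $w$-maps and a fixed finite set $P\subset\Omega$. For a suitable finite $D$, all points reachable from $P$ have values in $D[w]$. All points that reach $P$ through pieces of nonzero slope have values in $D[1/w]$.

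\begin{lemma}
\label{hit}
Let $F$ be a $w$-map, $H$ a finite union of intervals, and $D\subset\mathbb{R}$ a finite set. There is a constant $C$ such that every point with value in $D[w]$ whose orbit meets $H$ reaches $H$ within $C$ steps.
\end{lemma}

\begin{proof}
Make the endpoints of $H$ critical. Let $E_n$ be the set of points that first reach $H$ after $n\geq0$ steps. These sets are pairwise disjoint finite unions of intervals. Hence there is $n_0$ such that no $E_n$ with $n>n_0$ contains a critical point or a one-sided neighborhood of one.

Let $I$ be a component of $E_n$, where $n>n_0$. It lies in a piece $U$ disjoint from $H$. The slope on $U$ is nonzero, as otherwise $U\subseteq E_n$. Let $\tilde F$ be the affine extension of $F|_U$. Then $I=U\cap\tilde F^{-1}(I')$ for a component $I'$ of $E_{n-1}$. The interval $\tilde F^{-1}(I')$ must lie inside $U$, or else $I$ would contain a one-sided neighborhood of an endpoint of $U$. Thus $F$ maps $I$ onto $I'$, and $|I'|\leq|w|\,|I|$.

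Consequently, $F^{n-n_0}$ maps $I$ onto a component of $E_{n_0}$ of length at most $|w|^{n-n_0}$. For all sufficiently large $n$, this is one of the finitely many isolated points of $E_{n_0}$. Take a point of $E_n$ with value in $D[w]$ for such an $n$. The first $n-n_0$ points of its orbit are distinct. Their values lie in $D'[w]\cap D'[1/w]$ for a finite set $D'$ independent of $n$. Lemma~\ref{fin} now bounds~$n$.
\end{proof}

Given $w$-maps $F_a$ for $a\in\Sigma$, let $F_x$ apply the maps of the letters of $x$ from left to right. A \emph{$w$-language} is a language of the form $\{x\mid F_x(p_0)\in\Acc\}$, where $p_0\in\Omega$ and $\Acc$ is a finite union of intervals. The complement of a $w$-language is a $w$-language.

\begin{lemma}
\label{letter}
Every offline 1ANN acceptor with self-loop weight $w$ is online and accepts a $w$-language.
\end{lemma}

\begin{proof}
Take $Q=\{0,1\}^{s-1}$. One step of the network, with prescribed new states of the input units, is a $w$-map. Thus the values of all reachable states lie in some $D[w]$. Apply Lemma~\ref{hit} to the step without input and to the set of states in which nxt is active. It follows that the delays are bounded by some constant $\delta$.

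Let $p_0$ be the state at time $\tau_1-1$. Let $F_a$ present the letter $a$ and continue until nxt is active, making at most $\delta$ steps in total. Let $\Acc$ consist of the states from which out is activated in the next step.
\end{proof}

\begin{lemma}
\label{loc}
Every context-free $w$-language $L$ is locally regular.
\end{lemma}

\begin{proof}
We show by induction on $k$ that $\{x\in u_1^*\cdots u_k^*\mid xz\in L\}$ is regular for all nonempty words $u_i$ and all words $z$. The case $k=0$ is trivial.

By Parikh's theorem, the set
\[
S=\{(n_1,\ldots,n_k)\mid u_1^{n_1}\cdots u_k^{n_k}z\in L\}
\]
is semilinear. Hence it is a Boolean combination of finitely many linear inequalities, say $h$ of them, and of congruences modulo some $m$ (see~\cite{GS}). Fix $n_1,\ldots,n_{k-1}$, and let $n_k$ run through $j,j+m,j+2m,\ldots$, where $0\leq j<m$. Membership in $S$ changes at most $h$ times along this progression.

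Apply Lemma~\ref{hit} to $F_{u_k^m}$, with the target $F_z^{-1}(\Acc)$ and with its complement. Every constant run that is followed by a change then has length at most $C$, independently of $n_1,\ldots,n_{k-1},j$. Membership is therefore $m$-periodic in $n_k$ for $n_k\geq N=hCm$. Our language equals
\[
\bigcup_{n<N}K_nu_k^n\ \cup\bigcup_{N\leq n<N+m}K_nu_k^n(u_k^m)^*,
\]
where $K_n=\{x\in u_1^*\cdots u_{k-1}^*\mid xu_k^nz\in L\}$ is regular by induction.
\end{proof}

Fix a $w$-language $L$ and a common set of critical points for its maps $F_a$ that includes the endpoints of $\Acc$. Let $Y=\{F_x(p_0)\mid x\in\Sigma^*\}$ and $L_p=\{z\mid F_z(p)\in\Acc\}$. For fixed $z$, the coefficient $L_p(z)$ is a step function of $p$. For a \emph{side} $\sigma\in\{-1,0,1\}$ that does not point out of $\Omega$, we can thus define
\[
L_{p,\sigma}(z)=\lim_{\eta\downarrow0}L_{p+\sigma\eta}(z).
\]
The side $0$ of $p$ is \emph{accessible} if $p\in Y$. A side $\pm1$ is accessible if $Y$ accumulates at $p$ from that side. We call $p$ \emph{singular} if $L_{p,\sigma}\neq L_{p,\sigma'}$ for two accessible sides $\sigma,\sigma'$.

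\begin{lemma}
\label{sing}
If the set $\Delta$ of singular points is finite, then $L$ is regular.
\end{lemma}

\begin{proof}
Let $Z$ be the finite set consisting of the critical points and of the points that some $F_a$ maps into $\Delta$ with nonzero slope. Choose $\eta>0$ with the following property: if $Y$ contains a point at distance less than $\eta$ to the left or right of $p\in Z$, then that side of $p$ is accessible.

We claim that $L_p(z)=L_{p'}(z)$ for all words $z$ whenever $p,p'\in Y$ span an interval $[p,p']$ that is shorter than $\eta$ and disjoint from $\Delta$. We may assume $p<p'$, and use induction on $|z|$.

Let $I$ be a component of $[p,p']\setminus Z$. The coefficient of $z$ is constant on $Y\cap I$. For $z=\varepsilon$, this holds because $I$ lies in a piece. For $z=az'$, it holds by induction, since $F_a(Y)\subseteq Y$ and $F_a(I)$ is a point or an interval shorter than $\eta$ that avoids $\Delta$.

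At a point of $Z\cap[p,p']$, every side pointing into $[p,p']$ is accessible. So is the side $0$ if the point is $p$ or $p'$. The point is not singular, so the constants on these sides agree. This proves the claim.

The set $Y\setminus\Delta$ is covered by finitely many intervals shorter than $\eta$ and disjoint from $\Delta$. Hence $L$ has finitely many quotients.
\end{proof}

We say that a nonzero homogeneous polynomial $f\in\cR$ is \emph{$(W,N)$-narrow} if its degree is at least $N$, its coefficients lie in $\{-1,0,1\}$, and for each $k\leq N$ there are at most $W$ distinct nonzero quotients $y^{-1}f$ with $|y|=k$.

\begin{lemma}
\label{narrow}
For every non-regular $w$-language $L$, there is a constant $W$ such that for every $N$, some nonzero difference $x^{-1}L-x'^{-1}L$ has a $(W,N)$-narrow lowest form.
\end{lemma}

\begin{proof}
A \emph{node} is a triple $\nu=(p,\sigma,\sigma')$ for which $J_\nu=L_{p,\sigma}-L_{p,\sigma'}$ is nonzero. Its order is the order of $J_\nu$. Only finitely many nodes have a given order, because finitely many step functions have finitely many discontinuities. Let $n_0$ bound the orders of the nodes at critical points.

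If $p$ is not critical, then $J_\nu(\varepsilon)=0$. Moreover, every nonzero quotient $a^{-1}J_\nu$ equals $J_{\nu a}$, where $\nu a=(F_a(p),\pm\sigma,\pm\sigma')$. The sign is that of the slope of $F_a$ at $p$, which must be nonzero. Following a shortest word in the support of $J_\nu$, we thus reach a critical point through pieces of nonzero slope. Hence the values of all nodes lie in $D[1/w]$ for a finite $D$. Enlarge $D$ to contain the additive constants of all $F_a$, and let all their nonzero slopes be among $w,\ldots,w^\delta$.

By Lemma~\ref{sing}, there is a node $\nu=(p,\sigma,\sigma')$ with accessible sides and of order $n>\delta N+n_0$. Let $f$ be the lowest form of $J_\nu$. By accessibility, some difference $x^{-1}L-x'^{-1}L$ agrees with $J_\nu$ on all words of length at most $n$. So it has the same lowest form, and it remains to count the quotients of $f$.

Call $y$ a \emph{path} if $|y|\leq\delta N$ and $y^{-1}f\neq0$. Paths are closed under prefixes, and each extends to a path of length $\delta N$. For a path $y$, the series $y^{-1}J_\nu$ has order $n-|y|>n_0$. By induction on $|y|$, it equals $J_{\nu y}$ for a node $\nu y$ at a non-critical point, and $y^{-1}f$ is its lowest form. In particular, the node $\nu y$ determines both $|y|$ and $y^{-1}f$. Let $w^{\tau(y)}$ be the product of the slopes along $y$, and call $\tau(y)$ the \emph{duration} of $y$. Each letter adds between $1$ and $\delta$ to it.

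If two paths have the same duration, then the values of their end nodes differ by an element of $(D-D)[w]\cap(D-D)[1/w]$, where we assume $0\in D$. By Lemma~\ref{fin}, there is $W_0$, independent of $N$ and $\nu$, such that
\begin{equation}
\label{dur}
\mbox{the paths of any fixed duration end in at most $W_0$ nodes.}
\end{equation}
It suffices to bound the size of the set $T_k$ of durations of the paths of length $k\leq N$.

Fix $\tau\in T_k$. For any $\tau'\in T_k$, extend a path of length $k$ and duration $\tau'$ to length $\delta N$. Since $\tau\leq\delta N$, some prefix of this extension has a duration $\tau''$ with $\tau\leq\tau''<\tau+\delta$. If its length is $k''$ and $\ell=|k''-k|$, then $\ell\leq|\tau''-\tau'|\leq\delta\ell$. Therefore
\[
\ell-\delta<|\tau'-\tau|<\delta\ell+\delta.
\]
By (\ref{dur}), at most $\delta W_0$ values of $\ell$ occur as $\tau'$ varies. The positive integers in $(\ell-\delta,\delta\ell+\delta)$ have ratios bounded in terms of $\delta$. So there is a constant $b=b(\delta,W_0)$ such that, for every $\tau\in T_k$, the nonzero distances from $\tau$ to the elements of $T_k$ occupy at most $b$ of the ranges $[2^i,2^{i+1})$.

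A finite set with this property has at most $5^b$ elements. This is clear for $b=0$. Otherwise, if its diameter is $d>0$, split it into five parts of diameter less than $d/4$. Every element is at distance at least $d/2$ from some element of the set, and this distance lies in a higher range than any distance within its own part. So each part has the property with $b-1$, and induction applies. Thus $W=5^bW_0$ works.
\end{proof}

\section{Technical Properties of UCFLs}
\label{gram}

This section does not involve networks. A \emph{weighting} is a monoid morphism $\mu:\Sigma^*\to\CC^{e\times e}$ for some $e\geq1$. We will show in Theorem~\ref{finite} that the two-sided quotients of a locally regular UCFL have finitely many generating functions under each weighting. The main step is Lemma~\ref{lrs}, which says that the eventual vanishing of a linear recurrence sequence over $\cR$ can be tested on bounded languages.

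We need one result from ring theory. \emph{Generic} $e\times e$ matrices $X_a$, $a\in\Sigma$, have distinct commuting indeterminates as entries.

\begin{theorem}[Amitsur; see~{\cite[Section~3.2]{Rowen}}]
\label{ami}
The generic $e\times e$ matrices lie in a $\CC$-subalgebra $\mathbb{D}_e$ of the $e\times e$ matrices over the field of rational functions in their entries, such that $\mathbb{D}_e$ is a division ring.
\end{theorem}

Note also that a nonzero polynomial in $\cR$ is nonzero under some weighting. It suffices to take the transition matrices of the path automaton of a word in its support.

Call a sequence $(h_k)$ of matrices over $\cR$ \emph{null} if, for each bounded language $B$, all but finitely many $h_k$ vanish on $B$. Multiplication by a fixed matrix on either side preserves null sequences, since the factors of $B$ form a bounded language. The column reduction in the next lemma is a form of Cohn's inverse weak algorithm~\cite{Cohn}.

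\begin{lemma}
\label{basis}
For every matrix $O$ over $\cR$, there is an invertible matrix $U$ over $\cR$ such that $OU=(O'\mid 0)$ and the following hold for columns over $\cR$: if $O'h=0$, then $h=0$; and if $(O'h_k)$ is null, then $(h_k)$ is null.
\end{lemma}

\begin{proof}
A \emph{monomial} is a pair $(x,i)$ of a word and a row index. Order monomials by $|x|$, then by $i$, and then lexicographically by $x$. Appending the same word preserves this order. We say that $(xz,i)$ \emph{extends} $(x,i)$. The \emph{leader} of a nonzero column is its least monomial with nonzero coefficient.

Fix a column with the least leader. Reduce each other column as follows. As long as its leader extends that of a fixed column by a word $z$, subtract a scalar multiple of that column times $z$ to cancel the leader. The leader strictly increases, so the process and its multipliers converge coefficientwise. Next, fix a remaining nonzero column with the least leader, and repeat. This gives $OU=(O'\mid0)$, where none of the leaders $(o_l,i_l)$ of the columns of $O'$ extends another.

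Let $c=\max_l|o_l|$, let $B$ be closed under factors, and put $B'=\Sigma^{\leq c}B$. Both assertions follow once we show that if $h=(h^l)_l$ does not vanish on $B$, then $O'h$ does not vanish on $B'$.

Among the pairs $(l,z)$ with $h^l(z)\neq0$ and $o_lz\in B'$, choose one with the least monomial $(o_lz,i_l)$. Consider a nonzero contribution $O'_{i_l,j}(o')\,h^j(z')$ to the coefficient of this monomial in $O'h$, where $o'z'=o_lz$. We have $(o_j,i_j)\leq(o',i_l)$. Hence $|o_j|\leq|o'|$, which gives $o_jz'\in B'$, and also $(o_jz',i_j)\leq(o_lz,i_l)$. By minimality, these two monomials are equal. No leader extends another, so $j=l$ and $z'=z$. The coefficient thus has exactly one nonzero contribution.
\end{proof}

\begin{lemma}
\label{lrs}
Let $f_k=uA^kv$, where $u$ is a row, $A$ a square matrix, and $v$ a column over $\cR$. If $(f_k)$ is null, then $f_k=0$ for all large $k$.
\end{lemma}

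\begin{proof}
Choose such a representation with $A$ of the least size $m$; we may assume $m\geq1$. Let $O_r$ be the matrix with rows $u,uA,\ldots,uA^{r-1}$. By Lemma~\ref{basis}, its kernel $N_r\subseteq\cR^m$ is spanned by the last $m_r$ columns of an invertible matrix $U_r$. The number $m_r$ is the dimension of the space of constant terms of $N_r$, so it is non-increasing.

Choose $r$ with $m_{r+1}=m_r$. The matrix of the inclusion $N_{r+1}\subseteq N_r$ has an invertible constant term, so $N_{r+1}=N_r$. Therefore $AN_r\subseteq N_r$ and $uN_r=0$. Conjugating by $U_r$ and deleting the last $m_r$ coordinates gives another representation of $(f_k)$. By minimality, $m_r=0$. So Lemma~\ref{basis} allows us to cancel $O_r$ on the left of null sequences.

By reversing words and transposing, some matrix $V=(v,Av,\ldots,A^{r'-1}v)$ can be cancelled on the right. The entries of $O_rA^kV$ are the series $f_{i+k+j}$. Hence $(A^k)$ is null.

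For matrices $X=(X_a)$ and a commuting variable $t$, let $A(tX)$ result from substituting $tX_a$ for each letter $a$. Given a word $y$ of length $n\geq1$, let $X^y$ be the transition matrices of the cycle of length $n$ labeled by $y$. The words that label walks on this cycle form a bounded language. So $A(tX^y)$ is nilpotent, and $\Tr A(tX^y)^k=0$ for all $k\geq1$. The coefficient of $t^n$ in this identity shows that the coefficients of $\Tr A^k\in\cR$ sum to zero over the cyclic shifts of $y$. The constant term of $\Tr A^k$ is zero too, because the constant term of $A$ is nilpotent.

Now let $X$ be generic of any size $e$. The trace of a product is invariant under cyclic shifts, so $\Tr A(tX)^k=0$ for all $k\geq1$. In characteristic zero, this makes $A(tX)$ nilpotent. By Theorem~\ref{ami}, it is an $m\times m$ matrix over the division ring $\mathbb{D}_e((t))$, whence $A(tX)^m=0$. As $e$ is arbitrary, $A^m=0$.
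\end{proof}

\begin{lemma}
\label{global}
Let $L$ be a UCFL, $\mu$ a weighting, and $\varphi(y)$ a fixed linear combination of the entries of $\mu(y)$. Put
\[
g(x)=\sum_{y\in\Sigma^*}L(xy)\,\varphi(y)\,t^{|y|}\in\CC[[t]].
\]
If $g$ takes finitely many values on each bounded language, then it takes finitely many values on $\Sigma^*$. The same holds with $L(yx)$ in place of $L(xy)$.
\end{lemma}

\begin{proof}
The second statement follows from the first by reversal. We bound the poles of all $g(x)$ on an algebraic curve.

\emph{A linear system.} Take a reduced unambiguous grammar for $L\setminus\{\varepsilon\}$ in Chomsky normal form. Let $L_A$ be the language of a nonterminal $A$. The matrices $\beta_A=\sum_yL_A(y)\mu(y)t^{|y|}$ satisfy
\[
\beta_A=t\sum_{A\to a}\mu(a)+\sum_{A\to BC}\beta_B\beta_C.
\]
The Jacobian of this system at $t=0$, $\beta=0$ is invertible. As in the Chomsky--Sch\"utzenberger theorem~\cite{CS}, the entries of the $\beta_A$ therefore generate a finite extension $\mathbb{K}$ of $\CC(t)$.

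Define $P_A=\sum_{x\neq\varepsilon}\bigl(\sum_yL_A(xy)\mu(y)t^{|y|}\bigr)x$. Distinguishing which child of the root derives the last letter of $x$, we get
\[
P_A=\sum_{A\to a}Ia+\sum_{A\to BC}(P_B\beta_C+L_BP_C).
\]
Collect the entries of all $P_A$ in a column $p$. The system reads $p=Ep+T_0p+v_0$. Here $E$ has entries in $\mathbb{K}\cap t\CC[[t]]$, while $T_0$ and $v_0$ have entries in $\cR$ without constant terms. Thus
\begin{equation}
\label{sys}
p=Tp+v,\qquad T=(I-E)^{-1}T_0,\qquad v=(I-E)^{-1}v_0.
\end{equation}
This recursion shows that all coefficients $p(x)$ lie over $\mathbb{K}$. They can have poles only at the finitely many places of $\mathbb{K}$ where $(I-E)^{-1}$ has a pole. For $x\neq\varepsilon$, the value $g(x)$ is a fixed complex linear combination of the entries of $p(x)$.

\emph{The order of a pole.} Fix one of these places and embed $\mathbb{K}$ in $\CC((\pi))$, where $\pi$ is a local parameter. Let $c\geq1$ bound the pole orders of all coefficients of $T$ and $v$. Define a matrix series $M$ recursively. Put $M(\varepsilon)=I$, and for $x\neq\varepsilon$, let $M(x)$ be the part of $(MT)(x)$ with nonnegative powers of $\pi$. This is legitimate since $T(\varepsilon)=0$. By construction,
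\[
M(I-T)=I-\sum_{i=1}^cA_i\pi^{-i}
\]
for some matrices $A_i$ over $\cR$, and the poles of $Mv$ have order at most $c$. Write $p=\sum_{k\in\mathbb{Z}}p_k\pi^{-k}$ with columns $p_k$ over $\cR$. Multiplying $(I-T)p=v$ by $M$ gives
\[
p_k=\sum_{i=1}^cA_ip_{k-i}\qquad\mbox{for }k>c.
\]
Let $g_k\in\cR$ be the coefficient of $\pi^{-k}$ in $\sum_{x\neq\varepsilon}g(x)x$. Using the companion matrix of this recurrence, we see that $(g_{c+k})_{k\geq0}$ has the form required by Lemma~\ref{lrs}. It is null, because $g$ takes finitely many values on each bounded language. Hence $g_k=0$ for large $k$. In other words, the pole orders of all $g(x)$ at this place have a common bound.

\emph{Finiteness.} All $g(x)$ with $x\neq\varepsilon$ thus lie in the Riemann--Roch space of one divisor, which has finite dimension over $\CC$. The elements of a finite-dimensional subspace of $\CC[[t]]$ are determined by finitely many coefficients. Each coefficient of $g(x)$ has only finitely many possible values.
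\end{proof}

\begin{theorem}
\label{finite}
Let $L$ be a locally regular UCFL and $\mu$ a weighting. Then the series
\[
G_\mu(x,z)=\sum_{y\in\Sigma^*}L(xyz)\,\mu(y)\,t^{|y|},\qquad x,z\in\Sigma^*,
\]
form a finite set.
\end{theorem}

\begin{proof}
We first consider $z=\varepsilon$. Fix words $x$ and $u\neq\varepsilon$. The indicator $\varphi$ of the regular set $xu^*$ has the form required in Lemma~\ref{global}. By local regularity, the series
\[
\sum_{n\geq0}L(xu^nv)\,t^{|x|+n|u|}
\]
takes finitely many values when $v$ ranges over a bounded language. By the second statement of Lemma~\ref{global}, it takes finitely many values when $v$ ranges over $\Sigma^*$. The quotient $(xu^n)^{-1}L$ is determined by the $n$th terms of these finitely many series. So there are only finitely many such quotients for fixed $x$ and $u$.

By induction on $k$, the language $L$ has finitely many quotients by words from $u_1^*\cdots u_k^*$. The first statement of Lemma~\ref{global}, applied to each entry of $\mu$, now shows that there are finitely many series $G_\mu(x,\varepsilon)$.

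To handle arbitrary $z$, we use the marked cyclic shift (cf.~\cite{Maslov})
\[
L^\circ=\{z\$x\mid xz\in L,\ x\neq\varepsilon\},
\]
where $\$$ is a new letter. Take an unambiguous grammar for $L\setminus\{\varepsilon\}$ in Chomsky normal form, with start symbol $S$. Add nonterminals $\hat A$, a new start symbol $S^\circ$, and the rules
\begin{gather*}
\hat S\to\$,\qquad S^\circ\to\hat Aa\quad\mbox{for each rule }A\to a,\\
\hat B\to C\hat A\quad\mbox{and}\quad\hat C\to\hat AB\quad\mbox{for each rule }A\to BC.
\end{gather*}
The derivation trees of $z\$x$ from $\hat A$ correspond bijectively to those of $xAz$ from $S$. Hence $L^\circ$ is a UCFL.

The language $L^\circ$ is also locally regular. Indeed, if $z\$x$ ranges over a regular bounded language $B$, then $xz$ stays in some set $B_1=v_1^*\cdots v_l^*\subseteq\Sigma^*$. So $L^\circ\cap B=(L\cap B_1)^\circ\cap B$, and the marked cyclic shift of a regular language is regular.

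Apply the first part of the proof to $L^\circ$, with $\mu(\$)=0$. The series obtained for the prefix $z\$x$ is $G_\mu(x,z)$, except possibly for the constant term, which is $0$ or $I$.
\end{proof}

\section{Separation of Contractive 1ANNs by UCFLs}
\label{sep}

A difference of two quotients may be nonzero and yet vanish under a given weighting. To play Lemma~\ref{narrow} against Theorem~\ref{finite}, we need one weighting that detects narrow polynomials in arbitrarily high degrees. We obtain it by writing them as products of small matrices, as in Nisan's branching programs~\cite{Nisan}.

\begin{lemma}
\label{detect}
Fix $W$, and let $f_N$ be $(W,N)$-narrow for each $N\geq1$. There is a weighting $\mu$ such that, for arbitrarily large $k$, there are $N$ and words $u,z$ with
\[
\sum_{|y|=k}f_N(uyz)\,\mu(y)\neq0.
\]
\end{lemma}

\begin{proof}
For $j\leq N$, choose among the quotients $u^{-1}f_N$ with $|u|=j$ a basis of their span, and write it as a column $b_j$. For $j<N$, we have
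\[
b_j=\sum_{a\in\Sigma}a\,(a^{-1}b_j)=M_jb_{j+1},\qquad M_j=\sum_{a\in\Sigma}aM_{j,a},
\]
with scalar matrices $M_{j,a}$ of size at most $W\times W$. By Cramer's rule, their entries are ratios of determinants of size at most $W$ with entries in $\{-1,0,1\}$. So all $M_j$ come from a finite alphabet that does not depend on $N$.

Each $f_N$ gives a word $M_0\ldots M_{N-1}$ over this alphabet, and the matrix product of each of its factors is nonzero. By K\"onig's lemma, some infinite word has all its factors occurring in these words. Passing to a minimal subshift, we may take it uniformly recurrent, which means that each of its factors occurs in every sufficiently long factor. From now on, a \emph{factor} means a nonempty factor of this infinite word, and also its matrix product.

For a factor $M$, let $\rho_e(M)$ be its rank over $\mathbb{D}_e$ after substituting generic $e\times e$ matrices. By Gaussian elimination, the ordinary rank of the resulting block matrix is $e\rho_e(M)$. Block-diagonal substitutions show that $\rho_e(M)\leq\rho_{e'}(M)$ when $e$ divides $e'$. The integer $\rho(M)=\max_e\rho_e(M)$ lies between $1$ and $W$. Let $r\geq1$ be its minimum over all factors.

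Ranks cannot increase under multiplication. By uniform recurrence, there is thus $\ell$ such that $\rho(M)=r$ for all factors of length at least $\ell$. There are finitely many factors of lengths $\ell$ and $2\ell$. We can therefore choose one size $e$, and one weighting $\mu$ of that size, such that $M(\mu)$ has rank $er$ for all of them.

If $B,B'$ are consecutive factors of length $\ell$, then $B(\mu)B'(\mu)$ and $B'(\mu)$ have equal ranks. So $B(\mu)$ is injective on the image of $B'(\mu)$. By induction, $M(\mu)$ has rank $er>0$ for every factor $M$ whose length $k$ is a multiple of $\ell$.

Such a factor satisfies $b_j=Mb_{j+k}$ for some $N$ and $j$. If the $i$th entry of $b_j$ is $u^{-1}f_N$, then for every word $z$,
\[
\sum_{|y|=k}f_N(uyz)\,\mu(y)=\sum_lM_{il}(\mu)\,b_{j+k,l}(z).
\]
The entries $b_{j+k,l}$ of $b_{j+k}$ are linearly independent, and some $M_{il}(\mu)$ is nonzero. Hence this sum is nonzero for some $i$ and $z$.
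\end{proof}

We can now prove the lower bound.

\begin{theorem}
\label{main}
Let $\cN$ be an online or offline 1ANN acceptor with real weights, whose self-loop weight $w$ is hyperbolic and satisfies $|w|<1$. If $\mathcal{L}(\cN)$ or its complement is an unambiguous context-free language, then $\mathcal{L}(\cN)$ is regular.
\end{theorem}

\begin{proof}
For $w=0$, the network has finitely many reachable states. Let $w\neq0$, and let $L$ be a UCFL that equals $\mathcal{L}(\cN)$ or its complement. By Lemma~\ref{letter}, $L$ is a $w$-language. By Lemma~\ref{loc}, it is locally regular.

Suppose that $L$ is not regular. Lemma~\ref{narrow} gives a constant $W$ and words $x_N,x'_N$ such that the lowest form $f_N$ of $x_N^{-1}L-(x'_N)^{-1}L$ is $(W,N)$-narrow. Let $\mu$ be the weighting from Lemma~\ref{detect}. By Theorem~\ref{finite}, there is $k_0$ such that any two series $G_\mu(x,z)$ that agree below degree $k_0$ are equal.

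Take $k\geq k_0$ and $N,u,z$ as in Lemma~\ref{detect}. Then $|u|+k+|z|=\deg f_N$. As $f_N$ is a lowest form,
\[
G_\mu(x_Nu,z)-G_\mu(x'_Nu,z)=t^k\sum_{|y|=k}f_N(uyz)\,\mu(y)+O(t^{k+1}).
\]
These two series agree below degree $k_0$ but are different, a contradiction.
\end{proof}

\begin{corollary}
\label{rat}
A 1ANN with rational weights and $|w|\leq1$ accepts no non-regular UCFL, even offline.
\end{corollary}

\begin{proof}
A rational $w$ with $|w|<1$ is hyperbolic, so Theorem~\ref{main} applies. If $|w|=1$, let $m$ be a common denominator of the weights. Every reachable analog value is congruent to $0$ or $\pm y_s^{(0)}$ modulo $1/m$. So there are finitely many reachable states.
\end{proof}

\section{Conclusion}
\label{concl}

For hyperbolic contractive self-loop weights, the lower bound of~\cite{Sima21} holds for unambiguous languages and for offline acceptors. With real weights, Example~\ref{ex} shows that it fails for $|w|=1$, and that its extension to all CFLs fails for every $0<|w|<1$. In particular, the non-regular CFLs accepted with a hyperbolic contractive self-loop are all inherently ambiguous.

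Three cases are not settled here. The first is \v{S}\'{\i}ma's conjecture for \emph{rational} weights. For $|w|\leq1$, Corollary~\ref{rat} reduces it to inherently ambiguous languages. The second is $|w|>1$, even with rational weights and deterministic languages, since the proof of Lemma~\ref{hit} needs contraction. The third concerns the algebraic $w$ with $|w|<1$ that have a conjugate on the unit circle, such as reciprocals of Salem numbers, to which Lemma~\ref{fin} does not apply.

Finally, we do not know whether every locally regular UCFL is regular. Theorem~\ref{finite} gives finiteness under each weighting separately, and the network was needed to find one weighting that detects non-regularity. A positive answer would show that the non-regularity of a UCFL is always witnessed on a bounded language, as it is for DCFLs by~\cite{JS}.

\end{document}
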